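# AN INERTIA LAW FOR THE SYMMETRIC EIGENVALUE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $A$ symmetric and $B$ symmetric positive definite, the Eigenvalue Complementarity Problem (EiCP) is known to be solvable exactly when $\mathcal P=\{x\ge0 \mid x^TAx>0\}$ is nonempty. Here the definiteness of $B$ is removed and existence is strengthened to a count. Two cases are treated: $B$ is any symmetric matrix and $-A$, $B$ are regular (for instance, no principal minor vanishes); or $B$ is positive semi-definite and a regularity condition holds on its kernel. In each case a second set $\mathcal Q$ is defined. The problem is solvable whenever $\mathcal P$ and $\mathcal Q$ have different homotopy types. It has at least $\sum_k|\beta_k(\mathcal P)-\beta_k(\mathcal Q)|$ solutions, counted with multiplicity, where $\beta_k$ denotes a Betti number. For positive definite $B$ no regularity is needed, and the bound depends only on $A$ and can be of order $2^n/\sqrt n$. If $A$ is symmetric and $B$ is positive definite but asymmetric, every component of $\mathcal P$ with nonzero Euler characteristic contains a solution. The results also hold for the generalized problem (GEiCP) with at least one sign constraint.

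## 1. Introduction

In stability analysis, the number of positive eigenvalues of a system often matters more than their values. For a symmetric definite pencil, Sylvester's law of inertia gives this number without computing any eigenvalue.

Unilateral contact [3] leads instead to the Eigenvalue Complementarity Problem

$$\text{(EiCP): Find }\lambda>0,\ x\ne0\text{ such that }\quad w=(\lambda B-A)x,\quad x\ge0,\quad w\ge0,\quad w^Tx=0 .$$

Queiroz, Júdice and Humes [12] studied the case where $A$ and $B$ are symmetric and $B$ is positive definite. They identified the solutions with equilibrium points of the Rayleigh quotient. From this they deduced that the problem is solvable if and only if $x^TAx>0$ for some $x\ge0$ [12, propositions 9, 10, 13, 14].

Later existence results allow asymmetric matrices, under stronger conditions on $A$ [7], or a strictly copositive $B$ (see the account in [11]). They keep $x^TBx$ positive on the cone and provide one solution. Degree theory [4] provides a count with signs, in which solutions may cancel. A fixed point argument of this kind was recently used by Adly [1] to obtain the parity of generic Pareto spectra. For indefinite pencils without sign constraints, lower bounds based on inertia are given by Nakatsukasa and Noferini [10].

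This paper obtains the corresponding law under sign constraints. The inertia of $A$ is replaced by the homotopy type of the set $\mathcal P$ of all admissible starting points of [12], and it is compared with a second set $\mathcal Q$. Under either hypothesis (H1) or (H2) of section 3, different homotopy types force a solution (proposition 6), and the Betti numbers bound the number of solutions from below (proposition 9). For positive definite $B$, hypothesis (H2) always holds and $\mathcal Q$ is empty, so the solvability theorem of [12] is a special case. For other $B$ the condition is sufficient but not always necessary. Necessary and sufficient conditions are obtained for pencils with a copositive member (proposition 7), for almost every $B$ (proposition 9), and, under (H2), when $A$ has one positive eigenvalue (proposition 10).

The tools are classical. Deformation by descent steps and cell attachment come from Morse theory [6]. Minimax and degree methods were applied to eigenvalues of variational inequalities by Miersemann [8] and Quittner [13]. The link between inertia and the topology of quadratic inequalities was developed by Agrachev [2].

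Section 2 recalls the classical law and the topological facts needed. Section 3 introduces the hypotheses and the notion of multiplicity. The main results are proved in section 4, and their sharpness is examined in section 5. Section 6 deals with an asymmetric $B$, and section 7 concludes.

## 2. Eigenvalue Problems and Inertia

Let $A$ and $B$ be symmetric and nonsingular. Suppose that $A$ has $p$ positive eigenvalues and $B$ has $q$ negative ones. As $\lambda$ goes from $0$ to $\infty$, the number of negative eigenvalues of $\lambda B-A$ goes from $p$ to $q$. Hence $\det(\lambda B-A)$ has at least $|p-q|$ positive roots, counted with multiplicity [10].

The sets $\{x^TAx>0\}$ and $\{x^TBx<0\}$ are homotopy equivalent to spheres of dimensions $p-1$ and $q-1$. It is this description of inertia that extends to cones.

Homotopy equivalence is denoted by $\simeq$, the Betti numbers over a fixed field by $\beta_k$, and the Euler characteristic by $\chi$. Norms are euclidean or spectral. Three standard facts are used.

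**(F1)** [6, chapter 3]. Let $f$ be smooth and $\Sigma=\{x\mid x_J\ge0,\ \|x\|=1\}$, for an index set $J$. Suppose that $x$ is the only Kuhn-Tucker point of $\min_\Sigma f$ with value in $[-\delta,\delta]$, and that $f(x)=0$. Suppose that the active inequalities have positive multipliers. Suppose also that, on the tangent space of the active constraints, the Hessian of the Lagrangian is nonsingular with $k$ negative eigenvalues. Then $\Sigma\cap\{f\le\delta\}$ has the homotopy type of $\Sigma\cap\{f\le-\delta\}$ with one $k$-cell attached. Attaching a $k$-cell either raises $\beta_k$ by one or lowers $\beta_{k-1}$ by one, and changes no other Betti number.

**(F2)** [5, chapter VII]. Let $X$ be a compact semialgebraic set, $U\subseteq X$ open, and $G:U\to X$ continuous with a compact set of fixed points. The fixed point index of $G$ vanishes if there are no fixed points. It is unchanged by restriction to a neighborhood of the fixed points, and by homotopies whose fixed points form a compact subset of $U\times[0,1]$. It equals $\chi(X)$ if $U=X$ and $G$ is homotopic to the identity.

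**(F3)** [9]. Relatively open subsets of a closed convex set in $\mathbb R^n$ have the homotopy type of CW complexes. By Whitehead's theorem, a weak homotopy equivalence between them is a homotopy equivalence.

## 3. The Eigenvalue Complementarity Problem

Let $K\ne\{0\}$ be a closed convex cone in $\mathbb R^n$, with dual cone $K^*$. The problem considered is

$$\text{(EiCP)}_K\text{: Find }\lambda>0,\ 0\ne x\in K\text{ such that }\quad w=(\lambda B-A)x\in K^*,\quad w^Tx=0 .$$

Such a $\lambda$ is called a $\lambda$-solution. The cone $K_J=\{x\mid x_J\ge0\}$ gives the (GEiCP)$_J$ of [12], and $J=\{1,\dots,n\}$ gives the (EiCP). It is always assumed that $J\neq\emptyset$, and $\bar J$ denotes the complement of $J$. Until section 6 all matrices are symmetric. Write

$$a(x)=x^TAx,\qquad b(x)=x^TBx,\qquad \mathcal P=\{x\in K\mid a(x)>0\}.$$

A matrix $M$ is *regular on $K$* if no nonzero $x\in K$ satisfies $Mx\in K^*$ and $x^TMx=0$. For the orthant this is the class $R_0$ of [4]. By compactness, the regular matrices form an open set. A matrix with no vanishing principal minor is regular on $K_J$. Note that $\lambda>0$ is a $\lambda$-solution exactly when $\lambda B-A$ is not regular.

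Each of the two hypotheses below comes with its own set $\mathcal Q$.

**(H1)** The matrices $-A$ and $B$ are regular on $K$. In this case
$$\mathcal Q=\{x\in K\mid b(x)<0\}.$$

**(H2)** The matrix $B$ is positive semi-definite or strictly copositive on $K$, and $-A$ is regular on $K_0=\{x\in K\mid b(x)=0\}$. In this case
$$\mathcal Q=\{x\in K_0\mid a(x)>0\}.$$

In (H2) the cone $K_0$ is either $K\cap\ker B$ or $\{0\}$. If $B$ is positive definite, then (H2) holds for every $A$, with $\mathcal Q=\emptyset$.

Solutions are counted only for $K=K_J$. Following the reduction to principal submatrices in [14], a set $I\supseteq\bar J$ is said to *carry* $\lambda$ if some solution $(\lambda,x)$ has $x_{\bar I}=0$ and $w_I=0$. Every solution is carried by $\bar J\cup\operatorname{supp}x$. If $I$ carries $\lambda$, then $\lambda$ is a root of

$$p_I(\mu)=\det(\mu B_{II}-A_{II}).$$

The *multiplicity* of $\lambda$ is the sum of its orders as a root of $p_I$, over all $I$ that carry it. The order is infinite if $p_I\equiv0$.

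**Lemma 1.** *Let $\lambda$ have multiplicity one and be carried by $I$. Then it has a unique complementary eigenvector $x$ of unit norm. Moreover $x_{I\cap J}>0$, $w_{\bar I}>0$ and $b(x)\ne0$.*

*Proof.* Since $I$ is the only carrier, every solution $(\lambda,x)$ has $\bar J\cup\operatorname{supp}x=I$. If $w_i=0$ for some $i\notin I$, then $I\cup\{i\}$ is a second carrier. This proves the two strict inequalities.

Put $M=\lambda B-A$. Then $0\ne p_I'(\lambda)=\operatorname{tr}(\operatorname{adj}(M_{II})B_{II})$. So $M_{II}$ has a one-dimensional kernel, its adjugate is a multiple of $x_Ix_I^T$, and $b(x)\neq0$. Finally, $-x$ is not a solution, because $x_i+w_i>0$ for $i\in J$. □

**Lemma 2.** *For every $A$ and almost every $B$, all $\lambda$-solutions of the (GEiCP)$_J$ have multiplicity one.*

*Proof.* Let $Z$ be the set of symmetric matrices with at least two vanishing principal minors. These minors are pairwise nonproportional irreducible polynomials, so $Z$ has codimension at least two. Hence $Z+\mathbb RA$ has measure zero.

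The set $H_I=\{M\notin Z\mid\det M_{II}=0\}$ is a smooth hypersurface. Indeed, the derivative of $\det M_{II}$ with respect to $M_{ii}$, $i\in I$, is another principal minor or $1$. By Sard's theorem, almost every $B$ lies outside $Z+\mathbb RA$ and is a regular value of each map

$$(M,\mu)\mapsto M+\mu A,\qquad (M,\mu)\in H_I\times\mathbb R .$$

For such a $B$, the line $B-\mu A$ avoids $Z$ and meets each $H_I$ transversally. Taking $\mu=1/\lambda$, every positive root of a $p_I$ is simple and is a root of no other $p_{I'}$. □

## 4. The Symmetric Eigenvalue Complementarity Problem

For a symmetric matrix $M$, put $q_M(x)=x^TMx$ and

$$N(M)=\{x\in K\mid q_M(x)<0\},\qquad \bar N(M)=\{0\ne x\in K\mid q_M(x)\le0\}.$$

Write $N_\lambda=N(\lambda B-A)$. For positive definite $B$ this is a superlevel set of the Rayleigh quotient, but it remains meaningful where the quotient is undefined. Solvability and the number of solutions are treated in turn.

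**Solvability.** In this part $K$ is any closed convex cone. Let $\Pi_K$ be the projection onto $K$, and let $\ell>0$ satisfy $\ell\ge2\|M\|$. The projected gradient step is

$$d(x)=\Pi_K(x-Mx/\ell)-x,\qquad x\in K .$$

It is continuous and positively homogeneous. It vanishes exactly when $Mx\in K^*$ and $q_M(x)=0$. The standard properties of the projection give

$$x^TMd(x)\le-\ell\|d(x)\|^2,\qquad\|d(x)\|\le\tfrac12\|x\|.\tag{1}$$

**Lemma 3.** *If $M$ is regular, there is a $\theta>0$ such that all the sets $N(M')$ and $\bar N(M')$ with $\|M'-M\|\le\theta$ are homotopy equivalent. Any inclusion between two of them is a homotopy equivalence.*

*Proof.* By regularity and compactness, $\|d(x)\|\ge c\|x\|$ on $K$ for some $c\in(0,\frac12]$. Put $\theta=\ell c^2/8$. For $s\in[0,1]$ and $d=d(x)$, (1) gives

$$q_{M'}(x+sd)-q_{M'}(x)\le s\Big(-2\ell+\frac{2\theta}{c}+\frac\ell2+\theta\Big)\|d\|^2\le-s\ell\|d\|^2 .$$

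Also $x+sd\in K$, and $x+sd\ne0$ if $x\ne0$. Thus the homotopy $x+sd(x)$, from the identity to $G(x)=x+d(x)$, preserves each of the sets in the statement.

If also $\|M''-M\|\le\theta$ and $x\ne0$, then

$$q_{M''}(G(x))\le q_{M'}(x)+(2\theta-\ell c^2)\|x\|^2<q_{M'}(x).$$

So $G$ maps each of the sets into every other one. Since $G\circ G$ is homotopic to the identity on each set, these maps are homotopy equivalences. An inclusion is homotopic to $G$, and the result follows. □

**Proposition 4.** *Along a continuous path of regular matrices, the homotopy type of $N(M)$ is constant. If the sets are nested along the path, the inclusions are homotopy equivalences.*

*Proof.* Cover the path by finitely many of the neighborhoods of lemma 3. □

It remains to identify $N_\lambda$ at the two ends of the half-line.

**Lemma 5.** *Assume (H1) or (H2), and suppose that there are finitely many $\lambda$-solutions. Then $N_\lambda\simeq\mathcal P$ for small $\lambda>0$, and $N_\lambda\simeq\mathcal Q$ for large $\lambda$. Under (H2) both equivalences are inclusions.*

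*Proof.* Under (H1), apply lemma 3 at $-A$ and at $B$, using $N_\lambda=N(B-A/\lambda)$.

Assume (H2). Since $b\ge0$ on $K$, the relatively open sets $N_\lambda$ increase to $\mathcal P$ as $\lambda$ decreases to $0$. For small $\lambda$ the inclusions between them are equivalences, by proposition 4. Every compact subset of $\mathcal P$ lies in one of them. Hence $N_\lambda\to\mathcal P$ is a weak equivalence, and (F3) applies.

Consider large $\lambda$. If $K_0=\{0\}$, then $N_\lambda=\emptyset=\mathcal Q$. Otherwise $B$ is positive semi-definite and $K_0=K\cap\ker B$. Let $d_0$ be the projected gradient step for $M=-A$ on the cone $K_0$. For $x\in K$ put

$$z(x)=\Pi_{K_0}x+d_0(\Pi_{K_0}x)\in K_0,\qquad v=z(x)-x .$$

Since $Bz(x)=0$,

$$b(x+sv)=(1-s)^2b(x),\qquad a(x+sv)=a(x)+s\,\varphi(x,s),$$

where $\varphi(x,s)=2x^TAv+s\,v^TAv$.

For a unit vector $x\in K_0$ one has $v=d_0(x)$, which is nonzero by regularity. Then (1) gives $\varphi(x,s)>0$ for all $s\in[0,1]$. The unit vectors of $N_\lambda$ satisfy $b(x)\le\|A\|/\lambda$, so they approach $K_0$ uniformly as $\lambda\to\infty$. By compactness and homogeneity, $\varphi>0$ on $N_\lambda\times[0,1]$ for large $\lambda$.

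The homotopy $x+sv$ therefore stays in $N_\lambda$. It ends in $N_\lambda\cap K_0=\mathcal Q$, and it preserves $\mathcal Q$. So the inclusion $\mathcal Q\to N_\lambda$ is a homotopy equivalence. □

The first main result follows.

**Proposition 6.** *Let $K$ be a closed convex cone.*

1. *Under (H1), the (EiCP)$_K$ is solvable if $\mathcal P$ and $\mathcal Q$ are not homotopy equivalent.*
2. *Under (H2), it is solvable if the inclusion $\mathcal Q\to\mathcal P$ is not a homotopy equivalence.*

*Proof.* If there is no solution, then $\lambda B-A$ is regular for all $\lambda>0$. Combine proposition 4 with lemma 5. □

For positive definite $B$, item 2 says that $\mathcal P\ne\emptyset$ implies solvability, as in [12]. The exact criterion of [12] extends as follows, with no regularity hypothesis and with $B$ possibly indefinite.

**Proposition 7.** *Suppose that $\lambda_0B-A$ is copositive on $K$ for some $\lambda_0>0$. Then the (EiCP)$_K$ is solvable if and only if some nonzero $x\in K$ satisfies $a(x)>0$, or $b(x)<0$, or $a(x)=b(x)=0$.*

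*Proof.* The condition says that $\bar N(\lambda B-A)\ne\emptyset$ for some $\lambda>0$. A solution belongs to such a set. If there is no solution, then lemma 3 and proposition 4 show that all these sets are equivalent to $N_{\lambda_0}=\emptyset$. □

**The number of solutions.** From now on $K=K_J$. Let $\lambda$ have multiplicity one, with carrier $I$ and unit eigenvector $x$. Its *index* $k(\lambda)$ is the number of negative eigenvalues of $\lambda B_{II}-A_{II}$, and its *sign* $\sigma(\lambda)$ is the sign of $b(x)$. For positive definite $B$, index $k$ means that $\lambda$ is the $(k+1)$-th largest eigenvalue of $(A_{II},B_{II})$.

**Lemma 8.** *Let $\lambda$ have multiplicity one, index $k$ and sign $\sigma$. For small $\delta>0$, the set $N_{\lambda-\sigma\delta}$ has the homotopy type of $N_{\lambda+\sigma\delta}$ with one $k$-cell attached.*

*Proof.* Put $M=\lambda B-A$ and $C_t=(1-t)\sigma B+tI_n$, where $I_n$ is the identity. Then $x^TC_tx>0$ for $t\in[0,1]$. It is first shown that, for small $\delta$, the matrix $M+uC_t$ is regular whenever $0<|u|\le\delta$ and $t\in[0,1]$.

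Otherwise there are nonzero $u_\nu\to0$, numbers $t_\nu\to t$, and unit vectors $y_\nu$ violating the regularity of $M_\nu=M+u_\nu C_{t_\nu}$. By uniqueness in lemma 1, $y_\nu\to x$. The strict inequalities of that lemma force $(y_\nu)_{\bar I}=0$ and $(M_\nu y_\nu)_I=0$ for large $\nu$. Hence $x^TM_\nu y_\nu=0$ and $y_\nu^TMx=0$. Subtracting gives $x^TC_{t_\nu}y_\nu=0$, which contradicts $x^TC_tx>0$.

By proposition 4 and lemma 3,

$$N_{\lambda\pm\sigma\delta}=N(M\pm\delta\sigma B)\simeq\bar N(M\pm\delta I_n)\simeq\Sigma\cap\{q_M\le\mp\delta\}.$$

A Kuhn-Tucker point of $\min_\Sigma q_M$ with value $u$ violates the regularity of $M-uI_n$. So $x$ is the only one with value in $[-\delta,\delta]$. Its multipliers are $2w_{\bar I}>0$. The relevant Hessian is $2M_{II}$ restricted to $x_I^\perp$, which is nonsingular with $k$ negative eigenvalues. Now apply (F1). □

The second main result is the count.

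**Proposition 9.** *Consider the symmetric (GEiCP)$_J$.*

1. *Under (H1) or (H2), the number of $\lambda$-solutions, counted with multiplicity, is at least*
$$\sum_k\big|\beta_k(\mathcal P)-\beta_k(\mathcal Q)\big|.\tag{2}$$
2. *Suppose that all multiplicities are one, as happens for every $A$ and almost every $B$. Then the problem is solvable if and only if some $\beta_k(N_\lambda)$ is not constant on $\lambda>0$.*
3. *If all multiplicities are one and (H1) or (H2) holds, then*
$$\sum_\lambda\sigma(\lambda)\,t^{k(\lambda)}=\sum_k\big(\beta_k(\mathcal P)-\beta_k(\mathcal Q)\big)t^k+(1+t)R(t),\tag{3}$$
*where $R$ is a polynomial with integer coefficients. Under (H2), all signs are $+1$ and the coefficients of $R$ are nonnegative.*

*Proof.* Suppose first that all multiplicities are one. Each $\lambda$-solution is a root of a nonzero $p_I$, so there are finitely many.

By proposition 4, the polynomial $P_\mu(t)=\sum_k\beta_k(N_\mu)t^k$ is constant on every interval free of $\lambda$-solutions. At a solution of index $k$ and sign $\sigma$, lemma 8 shows that $P_{\lambda-\delta}-P_{\lambda+\delta}$ equals either

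$$\sigma t^k\qquad\text{or}\qquad-\sigma t^{k-1}=\sigma t^k-(1+t)\sigma t^{k-1}.$$

Thus each solution changes exactly one Betti number, by exactly one. This proves item 2. Summing over the solutions and using lemma 5 gives (2) and (3). Under (H2) one has $b\ge0$, so all signs are $+1$, and item 3 follows.

It remains to prove item 1 for arbitrary multiplicities. Let $m$ be the number in (2). The total multiplicity may be assumed finite. By lemma 5 there are $0<\lambda_0<\lambda_1$ such that all $\lambda$-solutions lie in $(\lambda_0,\lambda_1)$, with $N_{\lambda_0}\simeq\mathcal P$ and $N_{\lambda_1}\simeq\mathcal Q$.

Choose $B_\nu\to B$ as in lemma 2. For large $\nu$, the matrices $\lambda_0B_\nu-A$ and $\lambda_1B_\nu-A$ are regular. By lemma 3 their sets $N(\cdot)$ are still equivalent to $\mathcal P$ and $\mathcal Q$. By proposition 4 and lemma 8, the pair $(A,B_\nu)$ then has $m$ distinct $\lambda$-solutions in $(\lambda_0,\lambda_1)$.

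Pass to a subsequence along which these $m$ values and their unit eigenvectors converge, and their carriers are constant. Each limit is a solution for $(A,B)$ with the same carrier. By Hurwitz's theorem, the number of sequences with carrier $I$ and limit $\lambda$ is at most the order of $\lambda$ as a root of $p_I$. Hence the total multiplicity is at least $m$. □

In the setting of [12], this gives at least $\sum_k\beta_k(\mathcal P)$ solutions, counted with multiplicity, for every $A$ and every positive definite $B$. For almost every such $B$, there are at least $\beta_k(\mathcal P)$ distinct $\lambda$-solutions of each index $k$.

The next result describes a class of matrices for which the topology gives the complete answer.

**Proposition 10.** *Let $\mathcal P\ne\emptyset$.*

1. *Suppose that $A$ has exactly one positive eigenvalue. Under (H2), the condition of proposition 6 is also necessary. If $B$ is positive definite, there are exactly $\beta_0(\mathcal P)\in\{1,2\}$ solutions with $\|x\|=1$.*
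2. *If $A$ has at least two positive eigenvalues, some positive definite $B$ gives infinitely many solutions with $\|x\|=1$.*

*Proof.* (1) The set $\{a>0\}$ consists of two opposite open convex cones. On each of them the reverse Cauchy-Schwarz inequality $x^TAy\ge\sqrt{a(x)a(y)}$ holds. So the components of $\mathcal P$ and $\mathcal Q$ are convex, and $\mathcal Q\to\mathcal P$ is an equivalence exactly when every component of $\mathcal P$ meets $K_0$.

Suppose that this is the case, and let $(\lambda,x)$ be a solution. Recall that $B$ vanishes on $K_0$. If $b(x)=0$, then $x\in K_0$, $a(x)=0$ and $-Ax=w\in K_0^*$, contrary to (H2). If $b(x)>0$, then $x\in\mathcal P$. A point $z\in K_0$ of the same component gives $z^Tw=-z^TAx<0$, which is impossible.

Let $B$ be positive definite. The maximum of $a/b$ on each component of $\mathcal P$ is attained, and it is a solution by [12, proposition 13]. Let $(\lambda,x)$ and $(\mu,y)$ be solutions in one component, with $b(x)=b(y)=1$. The inequalities $y^T(\lambda B-A)x\ge0$ and $x^T(\mu B-A)y\ge0$ show that both $\lambda x^TBy$ and $\mu x^TBy$ are at least $\sqrt{\lambda\mu}$. Hence $x^TBy\ge1$, and so $x=y$.

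(2) Take $x\in\mathcal P$ interior to $K_J$. There is a plane $L\ni x$ on which $a$ is positive definite. Let $L'$ be its $A$-orthogonal complement, and define $B$ by $b(u+u')=a(u)+\|u'\|^2$ for $u\in L$, $u'\in L'$. Then $B$ is positive definite and $Bu=Au$ on $L$. Every nonzero point of $L\cap K_J$ is a solution with $\lambda=1$. □

## 5. Examples

In this section $K$ is the orthant and $e=(1,\dots,1)^T$. For $1\le k\le n-1$, let

$$A_k=I_n-c_k\,ee^T,\qquad \frac1{k+1}<c_k<\frac1k .$$

**Proposition 11.** *Counting with multiplicity, the following hold.*

1. *For every symmetric positive definite $B$, the pair $(A_k,B)$ has at least $1+\binom{n-1}{k}$ solutions.*
2. *For $l\ne k$ and every positive diagonal matrix $D$, the pair $(A_k,-DA_lD)$ has at least $\binom{n-1}{k}+\binom{n-1}{l}$ solutions.*
3. *For $l=k+1$ and $D=I_n$, equality holds in item 2, and hence in (2).*

*Proof.* On the simplex $e^Tx=1$, the set $\mathcal P$ of $A_k$ is given by $\|x\|^2>c_k$. It contains every face with at most $k$ vertices, and it misses the barycenter of every larger face. Within a face, radial motion away from the barycenter increases $\|x\|^2$. Applying these motions from the largest face downwards retracts the set onto the $(k-1)$-skeleton. This skeleton is equivalent to a wedge of $\binom{n-1}{k}$ spheres of dimension $k-1$. Item 1 follows from (2).

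A vector violating the regularity of $c\,ee^T-I_n$ satisfies $x_i=c\,e^Tx$ on its support. So such vectors exist only when $c=1/j$ with $1\le j\le n$, and they are then the positive multiples of the indicator vectors of $j$-element sets. Thus $-A_k$ and $-DA_lD$ are regular. The set $\mathcal Q$ is the image under $D^{-1}$ of the set $\mathcal P$ of $A_l$. Item 2 follows from (2).

In item 3,

$$\lambda B-A=(1+\lambda)\big(c(\lambda)\,ee^T-I_n\big),\qquad c(\lambda)=\frac{c_k+\lambda c_{k+1}}{1+\lambda}.$$

The only $\lambda$-solution is given by $c(\lambda)=1/(k+1)$. Its carriers are the sets with $k+1$ elements, and it is a simple root for each of them. Its multiplicity is therefore $\binom n{k+1}=\binom{n-1}k+\binom{n-1}{k+1}$. □

For $k=\lfloor n/2\rfloor$, item 1 and lemma 2 give a number of distinct $\lambda$-solutions of order at least $2^n/\sqrt n$, for almost every positive definite $B$. No bound of this kind can exceed $2^n-1$. Indeed, when $B$ has positive entries, $B$-orthogonality allows only one $\lambda$-solution for each support, as in [14].

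In item 2, no matrix $\lambda B-A$ with $\lambda>0$ is copositive, and the inertias of section 2 satisfy $p=q=n-1$. If moreover $n$ is odd and $k+l=n-1$, then $\chi(\mathcal P)=\chi(\mathcal Q)$. The signed count obtained from (3) at $t=-1$ is then zero, while (2) gives $2\binom{n-1}{k}$ solutions.

When $\mathcal P\simeq\mathcal Q$, both outcomes occur. If $-A$ is regular and $B=-A$, then $\mathcal P=\mathcal Q$ and there is no solution. On the other hand, for

$$A=I_2,\qquad B=\begin{bmatrix}1&2\\2&-1\end{bmatrix},$$

hypothesis (H1) holds, both sets are contractible, and $\lambda=1$, $x=(1,0)^T$ is a solution.

## 6. The Case of an Asymmetric Matrix $B$

In this section $K=K_J$ and only $A$ is symmetric. The Rayleigh quotient no longer characterizes the solutions, but part of the previous theory remains valid.

**Proposition 12.** *Let $A$ be symmetric, and let $B$ be a real matrix with $x^TBx>0$ for all nonzero $x\in K_J$. Then every connected component $C$ of $\mathcal P$ with $\chi(C)\ne0$ contains a solution of the (GEiCP)$_J$.*

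*Proof.* Put $B_t=(1-t)I_n+tB$ and $b_t(x)=x^TB_tx$, for $t\in[0,1]$. Let $\rho$ be the largest norm of the pseudoinverses $A_{II}^+$.

Let $(\lambda,x)$ be a solution for $(A,B_t)$, carried by $I$, with $\|x\|=1$. Then $A_{II}x_I=\lambda(B_tx)_I$ and $\lambda=a(x)/b_t(x)$. By the symmetry of $A$,

$$0<a(x)=(A_{II}x_I)^TA_{II}^+(A_{II}x_I)\le\rho\,\|B_t\|^2\,\frac{a(x)^2}{b_t(x)^2}.$$

Hence $a(x)\ge\gamma$ for some $\gamma>0$ independent of $t$ and of the solution.

Take $\ell=4\|A\|$. For $x\in\Sigma$ define

$$w_t(x)=\Big(\frac{a(x)}{b_t(x)}B_t-A\Big)x,\qquad y=\Pi_K\big(x-w_t(x)/\ell\big),\qquad G_t(x)=\frac y{\|y\|}.$$

The vector $y-x+w_t(x)/\ell$ lies in $K^*$ and is orthogonal to $y$. Since $x^Tw_t(x)=0$, it follows that $x^Ty\ge1$, so $G_t$ is well defined. It also follows that $G_t(x)=x$ exactly when $y=x$, that is, when $w_t(x)\in K^*$.

The fixed points of $G_t$ in $U=C\cap\Sigma$ are therefore the unit solutions in $C$. They lie in the compact set $U\cap\{a\ge\gamma\}$. By (F2), the maps $G_1$ and $G_0$ have the same index on $U$.

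Fix $0<\delta<\gamma$ and put $X=U\cap\{a\ge\delta\}$. For $t=0$, the vector $y-x$ is the step $d(x)$ for $M=a(x)I_n-A$. By (1), $q_M(x+sd)\le0$ for $s\in[0,1]$, that is, $a(x+sd)\ge a(x)\|x+sd\|^2$. So $G_0$ maps $X$ into itself and is homotopic there to the identity. Its fixed points lie in the invariant set $U\cap\{a>\delta\}$, which is open in both $X$ and $\Sigma$. By (F2), the index equals $\chi(X)$.

Finally, $\lambda I_n-A$ is regular for $0<\lambda\le\delta$. By lemma 3, proposition 4 and lemma 5, the inclusion $\bar N(\delta I_n-A)\to\mathcal P$ is a homotopy equivalence. Thus $\chi(X)=\chi(C)\ne0$, and $G_1$ has a fixed point in $U$. □

If $A$ has exactly one positive eigenvalue, the components of $\mathcal P$ are convex. For such an $A$, the criterion $\mathcal P\neq\emptyset$ of [12] is therefore necessary and sufficient for every $B$ as in proposition 12.

The condition on $\chi$ cannot be dropped. Consider the (EiCP) with

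$$A=\begin{bmatrix}3&-2&-2\\-2&3&-2\\-2&-2&3\end{bmatrix},\qquad B=\begin{bmatrix}1&1&-1\\-1&1&1\\1&-1&1\end{bmatrix}.$$

Here $x^TBx=\|x\|^2$, and $A=5A_2$ with $c_2=2/5$, so $\mathcal P$ is equivalent to a circle. The principal minors of $\lambda B-A$ of orders two and three are

$$2\lambda^2-6\lambda+5\qquad\text{and}\qquad(\lambda+1)\big((\lambda-5)^2+3\lambda^2\big),$$

and they have no positive roots. Those of order one vanish only at $\lambda=3$, where every column of $\lambda B-A$ has a negative entry. So this problem is unsolvable.

## 7. Conclusions and Future Work

The solvability criterion of [12] uses only the fact that the set of starting points is nonempty. It has been shown that the Betti numbers of this set bound the number of solutions from below for every symmetric positive definite $B$. Under the regularity conditions of section 3, a comparison with a second set extends the bound to singular and indefinite $B$. The bound is attained by pairs for which it is exponential in $n$.

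These are existence results, and no efficient method is given for computing the solutions of positive index. That task remains open, as does the determination of the largest possible value of $\sum_k\beta_k(\mathcal P)$ for each $n$.
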